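\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{On the Optimal Approximation of Submodular Functions\\ by Cut Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely can a cut function follow an arbitrary submodular function on $n$ elements?\footnote{The functions to be approximated are non-negative and vanish on the empty set and on the ground set.} Devanur, Dughmi, Schwartz, Sharma and Singh proved that for symmetric functions and undirected graphs the best factor lies between $n/4$ and $n-1$, and that for general functions and directed graphs it is $n^2/4$. We determine the first factor exactly for all large $n$, and extend both results to hypergraphs of any fixed rank $r$. We prove the following.
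\begin{itemize}
\item For large $n$, the optimal factor for approximating symmetric submodular functions by undirected graphs is exactly $\lfloor n^2/4\rfloor/(n-1)$.
\item For large $n$, the optimal factor for hypergraphs of rank $r$ is exactly
\[
\left[\tbinom nr-\tbinom{\lfloor n/2\rfloor}{r}-\tbinom{\lceil n/2\rceil}{r}\right]\Big/\tbinom{n-1}{r-1}.
\]
For graphs and hypergraphs alike, the worst function is unique up to scaling.
\item The optimal factor for approximating general submodular functions by directed hypergraphs of rank $r$ is $(1+o(1))\,n^2/(4\lfloor r^2/4\rfloor)$.
\end{itemize}
\end{abstract}

\section{Introduction}

Many algorithms for cuts in graphs have no counterpart for arbitrary submodular functions. One way to transfer them is to replace a submodular function $f$ by a cut function $g$ that satisfies $f(S)\le g(S)\le\theta f(S)$ on every set $S$. A guarantee for $g$ then holds for $f$ up to the factor $\theta$. Devanur et al.~\cite{DDSSS} proposed the smallest possible $\theta$ as a measure of the distance between two classes of functions.

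Two of their three main theorems are tight. The remaining one concerns symmetric functions and undirected graphs. There a Gomory--Hu tree gives the factor $n-1$, while the function that equals $1$ on all nontrivial sets requires at least $n/4$. They also asked what is gained by allowing hyperedges, noting a lower bound of order $n/r$ for hyperedges of size $r$.

We show that, for every fixed $r\ge2$ and all large $n$, their lower bound example is strictly harder than every symmetric submodular function that is not a multiple of it. This gives the optimal factor with no error term.

\subsection{Our Results and Techniques}

Table~\ref{tab} lists the results. The principal one is the exact factor for symmetric functions (Theorem~\ref{thm:sym}). For general functions, we find asymptotically how far the bound $n^2/4$ falls when arcs are replaced by directed hyperedges of rank $r$ (Theorem~\ref{thm:dir}). Both theorems assert existence, and we make no claim about running time.

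\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Input Class}&{\bf Output Class}&{\bf Bounds in \cite{DDSSS}}&{\bf Optimal Factor}\\ \hline
General&Directed, rank $r$&at most $n^2/4$&$(1+o(1))\frac{n^2}{4\lfloor r^2/4\rfloor}$\\ \hline
Symmetric&Undirected graphs&$n/4$ to $n-1$&exactly $\frac{\lfloor n^2/4\rfloor}{n-1}$\\ \hline
Symmetric&Undirected, rank $r$&$\Omega(n/r)$ to $n-1$&exactly $\theta_n$, see \eqref{eq:theta}\\ \hline
\end{tabular}
\caption{The last column is proved here, for fixed $r$ and large $n$.}\label{tab}
\end{table}

In the directed case we start from the digraph of~\cite{DDSSS}. Only its dense parts can cause a quadratic loss, and we replace these by hyperedges. After rerouting some arcs, the dense arcs at any one scale form an almost triangle-free graph. So there are at most about $n^2/4$ of them.

In the symmetric case we follow the stability method of extremal graph theory~\cite{Sim}. By duality, a hard function comes with a distribution on sets that certifies its hardness. A first construction, which has a lower order error, shows that these sets almost all have nearly the same value and nearly bisect any prescribed set. Uncrossing a logarithmic number of them gives a partition on which $f$ is nearly bounded by that value. From this partition we build a second hypergraph, in which every error term is outweighed by a corresponding saving.

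\subsection{Related Work}

The closest work is~\cite{DDSSS}. We take from it the two lower bound examples, the arc weights of Section~\ref{sec:dir}, and the use of Gomory--Hu trees. Li and Milenkovic~\cite{LM} studied the graph problem under the name of hyperedge projection. They obtained the factors $1,1,3/2,2,4,6$ for $n=2,\dots,7$, and recorded the value $\lfloor n^2/4\rfloor/(n-1)$ for the constant function. For hypergraphs of unrestricted rank, Beideman, Chandrasekaran, Chekuri and Xu~\cite{BCCX} proved a lower bound of $\Omega(n^{1/3}/\log^2n)$, and constant upper bounds for some special classes. Goemans et al.~\cite{GHIM} and Balcan, Harvey and Iwata~\cite{BHI} obtain factors of roughly $\sqrt n$ for monotone and symmetric functions respectively, using square roots of linear or quadratic forms.

Lemma~\ref{lem:atoms} and its proof are due to Razborov~\cite{Raz}, in the language of formal complexity measures. Chekuri, Ueltzen and Vondr\'ak~\cite[Lemma 2.5]{CUV} recently proved a sharp form of it.

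\subsection{Preliminaries and Formal Statement of Results}

Let $U$ have $n$ elements, and write $\bar S=U\setminus S$ and $x^+=\max\{x,0\}$. A function $f$ on $2^U$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$, and \emph{symmetric} if $f(S)=f(\bar S)$ for all $S$. A set $S$ \emph{splits} $C$ if $C$ meets both $S$ and $\bar S$. It is \emph{nontrivial} if it splits $U$.

\begin{definition}[Hypergraph cut function]
A hypergraph $G$ of rank $r$ gives non-negative weights to subsets of $U$ of size at most $r$. The value $\cut_G(S)$ is the total weight of the hyperedges split by $S$.
\end{definition}

\begin{definition}[Directed hypergraph cut function]
A directed hypergraph $G$ of rank $r$ gives non-negative weights to pairs $(A,B)$ of subsets of $U$ with $|A\cup B|\le r$. A set $S$ cuts $(A,B)$ if $A$ meets $S$ and $B$ meets $\bar S$. The value $\cut_G(S)$ is the total weight of the pairs cut by $S$.
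\end{definition}

Rank $2$ gives the cut functions of graphs and digraphs. We say that $G$ \emph{dominates} $f$ if $\cut_G\ge f$, and \emph{$\theta$-approximates} $f$ if $f\le\cut_G\le\theta f$. Throughout, $r\ge2$ is fixed and implicit constants may depend on it.

\begin{theorem}\label{thm:dir}
Every non-negative submodular function $f$ with $f(\emptyset)=f(U)=0$ is approximated by a directed hypergraph of rank $r$ within the factor $(1+o(1))\,n^2/(4\lfloor r^2/4\rfloor)$, where the $o(1)$ term is independent of $f$. For some such $f$, no factor below $\lfloor n^2/4\rfloor/\lfloor r^2/4\rfloor$ is possible.
\end{theorem}

\begin{theorem}\label{thm:sym}
There is an $n_0=n_0(r)$ such that for $n\ge n_0$, every symmetric submodular function $f$ with $f(\emptyset)=0$ is $\theta_n$-approximated by a hypergraph of rank $r$, where
\begin{equation}\label{eq:theta}
\theta_n=\frac{\binom nr-\binom{\lfloor n/2\rfloor}{r}-\binom{\lceil n/2\rceil}{r}}{\binom{n-1}{r-1}}.
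\end{equation}
If $f$ is a positive constant on the nontrivial sets, no smaller factor is possible. Every other $f$ admits a strictly smaller factor. In particular, the optimal factor for graphs is $\lfloor n^2/4\rfloor/(n-1)$.
\end{theorem}

Some condition on $n$ is necessary. For $n=4$, $r=2$ and $f(S)=\min\{|S|,|\bar S|\}$, the four degrees of a graph have the same sum as its three bisections. This forces $\theta\ge3/2$, whereas $\theta_4=4/3$.

Section~\ref{sec:dir} proves Theorem~\ref{thm:dir} and Section~\ref{sec:sym} proves Theorem~\ref{thm:sym}. The two are independent.

\section{Approximating General Submodular Functions by Cut Functions of Directed Hypergraphs}\label{sec:dir}

For disjoint $X,Y$ let $f(X,Y)=\min\{f(S):X\subseteq S\subseteq\bar Y\}$. As in~\cite{DDSSS}, give each arc $(u,v)$, $u\ne v$, the weight $w(u,v)=f(\{u\},\{v\})$. Put $w(v,v)=\infty$. A set that cuts an arc $e$ has value at least $w(e)$. It follows that $w(u,x)\ge\min\{w(u,v),w(v,x)\}$. We also have
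\begin{equation}\label{eq:grid}
f\Big(\bigcup_iX_i,\bigcup_jY_j\Big)\le\sum_{i,j}f(X_i,Y_j)
\end{equation}
whenever the two unions are disjoint. Indeed, if $T_{ij}$ attains $f(X_i,Y_j)$, then $\bigcup_i\bigcap_jT_{ij}$ is feasible on the left, and $f$ is subadditive under both union and intersection.

We use two classical facts. For fixed $m$, a bipartite graph with $n$ vertices on each side and no $K_{m,m}$ has $o(n^2)$ edges~\cite{KST}. A graph with $n$ vertices and $e$ edges has at least $e(4e-n^2)/(3n)$ triangles~\cite{NS}.

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
\leavevmode\\{\bf Upper Bound:}
Fix $0<\eps<1/2$. Put $r_1=\lfloor r/2\rfloor$, $r_2=\lceil r/2\rceil$ and $K=\lceil4^{1/\eps}/\eps\rceil$.

\emph{Marking arcs.} While some set $S$ with $f(S)>0$ cuts at least $\eps n^2$ unmarked arcs of weight at least $\eps f(S)$, select $S$ and mark those arcs. At most $1/\eps$ sets are selected. Put the unmarked arcs into $G$ with their weights. By the stopping rule, their contribution $w_0(S)$ to any cut is at most $2\eps n^2f(S)$.

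Suppose the marked arcs are partitioned into groups. Let $w_j(S)$ and $m_j(S)$ be the total and the largest weight of the arcs of group $j$ cut by $S$, both zero if there are none. We claim that
\begin{equation}\label{eq:groups}
f(S)\le w_0(S)+\sum_j\min\{w_j(S),Km_j(S)\}.
\end{equation}
The selected sets divide $U$ into at most $2^{1/\eps}$ cells. By~\eqref{eq:grid}, $f(S)\le\sum_{P,Q}f(P\cap S,Q\setminus S)$, summed over ordered pairs of cells. Call group $j$ saturated if $Km_j(S)<w_j(S)$. If $P\times Q$ contains a cut arc $e$ of a saturated group $j$, the set that marked $e$ contains $P$ and avoids $Q$. The term for $(P,Q)$ is then at most $w(e)/\eps\le m_j(S)/\eps$, which we charge to $j$. Each group is charged at most $4^{1/\eps}$ times. By~\eqref{eq:grid}, every other term is at most the weight of the cut arcs in $P\times Q$. This proves~\eqref{eq:groups}.

We now form the groups, and add enough to $G$ to dominate the term of each group.

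\emph{Routed groups.} Say that $v$ \emph{routes} the arc $e=(u,x)$ if $w(u,v)$ and $w(v,x)$ are both at least $\eps w(e)$. While some $v$ routes at least $\eps^2n^2$ ungrouped marked arcs, make these arcs a group. Add to $G$ all arcs into and out of $v$, with their weights multiplied by $K/\eps$. A set that cuts $(u,x)$ cuts $(u,v)$ or $(v,x)$, so the added arcs dominate $Km_j$. There are at most $\eps^{-2}$ such groups. Together they contribute at most $K\eps^{-3}nf(S)$ to a cut.

\emph{Tiles.} The weights of marked arcs lie in $O_\eps(1)$ intervals of ratio $1+\eps$. Let $m$ be a large constant depending on $\eps$ and $r$. From the ungrouped marked arcs in each interval, repeatedly remove a complete set $P\times Q$ with $|P|=|Q|=m$ and make it a group, called a \emph{tile}. Only $o(n^2)$ marked arcs are left over. Each becomes its own group and is put into $G$ with its weight.

For a tile $P\times Q$ with largest weight $t$, spread the weight $tm^2/((1-\eps)r_1r_2)$ evenly over all $(A,B)$ with $A\subseteq P$, $B\subseteq Q$, $|A|=r_1$ and $|B|=r_2$. Let $x=\min\{|P\cap S|,K\}$ and $y=\min\{|Q\setminus S|,K\}$. By inclusion--exclusion, for large $m$ a random such pair is cut with probability at least $(1-\eps)(xr_1/m)(yr_2/m)$. The tile thus contributes at least $txy\ge\min\{w_j(S),Km_j(S)\}$. By~\eqref{eq:groups}, $G$ dominates $f$.

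\emph{The contribution of the tiles.} Fix $S$ and put $t^*=(1+\eps)f(S)$. A tile contributes only if $S$ cuts one of its arcs, and then all its weights are at most $t^*$. Let $D$ be the set of tile arcs with weight in $[\eps t^*,t^*]$. The tiles contribute at most
\[
\frac{1+\eps}{(1-\eps)r_1r_2}\;t^*\,(|D|+\eps n^2).
\]
Write $u\preceq v$ if $w(u,v)\ge\eps t^*$. This is a preorder containing $D$, and $v$ routes $(u,x)\in D$ whenever $u\preceq v\preceq x$. Recall that each vertex routes fewer than $\eps^2n^2$ arcs of $D$.

Take a triangle in the undirected graph underlying $D$, and choose an arc of $D$ for each side. If these arcs are oriented transitively, the middle vertex routes the opposite arc. If they are oriented cyclically, the three vertices are equivalent and each routes the opposite arc. So there are at most $\eps^2n^3$ triangles, and hence at most $(1/4+3\eps^2)n^2$ edges. Pairs joined in both directions lie within equivalence classes. A class of size $c$ contains at most $\min\{c^2,\eps^2n^2\}\le\eps nc$ arcs of $D$. Therefore $|D|\le(1/4+4\eps)n^2$.

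Adding all contributions gives $\cut_G(S)\le(1+O(\eps)+o(1))\,n^2f(S)/(4r_1r_2)$. Since $\eps$ was arbitrary and $r_1r_2=\lfloor r^2/4\rfloor$, the upper bound follows.

\medskip\noindent{\bf Lower Bound:}
Take the example of~\cite{DDSSS}: $|L|=\lfloor n/2\rfloor$, and $f$ is the cut function of the single hyperedge $(L,\bar L)$. Let $G$ $\theta$-approximate $f$, and let $(A,B)$ have positive weight. Every $(u,v)\in A\times B$ with $u\ne v$ lies in $L\times\bar L$. Otherwise one of $\{u\}$ and $U\setminus\{v\}$ would have value zero and cut $(A,B)$.

For $(u,v)\in L\times\bar L$, the set $\{u\}\cup(\bar L\setminus\{v\})$ has value $1$, and cuts $(A,B)$ only if $(u,v)\in A\times B$. So each hyperedge is cut by at most $r_1r_2$ of these $\lfloor n^2/4\rfloor$ sets. If it is cut by any of them, it is cut by $L$. Hence $\theta\ge\cut_G(L)\ge\lfloor n^2/4\rfloor/(r_1r_2)$.
\end{proof}

\section{Approximating Symmetric Submodular Functions by Cut Functions of Graphs and Hypergraphs}\label{sec:sym}

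Let $f$ be symmetric and submodular with $f(\emptyset)=0$. Then $f\ge0$ and $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$. Until the last step of the upper bound we assume that $f$ is \emph{connected}, meaning positive on all nontrivial sets.

The function $f$ has a Gomory--Hu tree~\cite{GH,GR}. This is a tree $\cT$ on $U$ such that, for each edge $e=uv$, either side of $\cT-e$ minimizes $f$ among the sets separating $u$ from $v$. Call this minimum the weight $\lambda_e$. Let $\delta(S)$ be the set of tree edges split by $S$. Given a root $o$, let $p(v)$ be the parent of $v$, let $\lambda_v$ be the weight of the edge $vp(v)$, and let $B_v$ be the vertex set of the subtree at $v$.

The Lov\'asz extension $\|x\|=\int_{-\infty}^\infty f(\{v:x(v)>s\})\,ds$ is convex~\cite{Lov}. In our setting it is therefore a seminorm that vanishes on constants, and $\|\one_S\|=f(S)$. Expanding $x$ in the vectors $\one_{B_v}$ gives
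\begin{equation}\label{eq:tree}
\|x\|\le\sum_{v\ne o}\lambda_v\,|x(v)-x(p(v))|.
\end{equation}

An \emph{$s$-class} is a component of the forest of tree edges of weight at least $s$. A set that splits an $s$-class has value at least $s$. The \emph{atoms} of a family of sets are the maximal sets split by none of its members. The next three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:classes}
Let $k_s(S)$ be the number of $s$-classes split by $S$. Then $\int_0^\infty k_s(S)\,ds\le f(S)$ and $\int_1^\infty k_s(S)\,ds\le(f(S)-1)^+$.
\end{lemma}

\begin{lemma}\label{lem:phi}
For a set $X$ of tree edges, let $\Phi(X)=\sum_Qf(Q)-\sum_{e\in X}\lambda_e$, where $Q$ ranges over the components of $\cT-X$. Then $\Phi$ is submodular and $\Phi(\delta(S))\le f(S)$. Moreover, for any root $o$,
\[
\Phi(X)=f(Q_o)+\sum_{Q\ne Q_o}\big(f(Q)-\lambda_{\tp(Q)}\big),
\]
and every term is non-negative. Here $Q_o$ contains $o$, and $\tp(Q)$ is the vertex of $Q$ nearest to $o$.
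\end{lemma}

\begin{lemma}[Razborov~\cite{Raz}]\label{lem:atoms}
Let $g$ be non-negative and submodular, and let $k\ge1$. Every union $Z$ of atoms of $S_1,\dots,S_k$ satisfies $g(Z)\le6\sum_i(g(S_i)+g(\bar S_i))$.
\end{lemma}

We also use the greedy set cover bound~\cite{Chv}: if $u\ge1$ items have a fractional cover of price $c$, they have a cover of price at most $(1+\ln u)c$.

\paragraph{Costs.} A \emph{weighting} assigns numbers $\mu(S)\ge0$ to the nontrivial sets, with $\sum_S\mu(S)f(S)=1$. Put $\cost(G)=\sum_S\mu(S)\cut_G(S)$. An edge $uv$ of unit weight costs $d(u,v)$, the $\mu$-mass of the sets separating $u$ and $v$. By linear programming duality, there is a weighting for which the best approximation factor for $f$ equals the least cost of a rank $r$ hypergraph dominating $f$.

Define
\[
\psi(x)=\frac{1-x^r-(1-x)^r}{r},\qquad a=\psi(1/2),\qquad q_C(S)=|C|\,\psi\Big(\frac{|S\cap C|}{|C|}\Big),
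\]
with $q_\emptyset=0$. The function $q_C$ is a cut function of rank $r$: draw $r$ elements of $C$ independently, and scale the resulting distribution on hyperedges by $|C|/r$. Since $\psi''$ is negative on $[0,1]$, we have $q_C+q_{C'}\le q_{C\cup C'}$ for disjoint $C,C'$, and $\psi(x)\le a-\Omega((x-1/2)^2)$. Our first construction is the following lemma, proved in Appendix~\ref{app:first}.

\begin{lemma}\label{lem:first}
Let $\eps=n^{-1/7}$. For every weighting $\mu$ and every $Y\subseteq U$, some hypergraph of rank $r$ dominates $f$ and costs at most $\sum_S\mu(S)\Lambda_Y(S)+O(\eps n)$, where
\[
\Lambda_Y(S)=\int_0^\infty\sum_{s\text{-classes }C}\big(q_{C\cap Y}(S)+q_{C\setminus Y}(S)\big)\,ds.
\]
\end{lemma}

\paragraph{Complete hypergraphs.} Let $|C|=N$. For $N\ge r$, let $\cK_C$ give weight $1/\binom{N-1}{r-1}$ to each $r$-subset of $C$. For $N<r$, let it be the single hyperedge $C$ with weight $1$. Its cut value is a concave, symmetric function of $j=|S\cap C|$. It equals $1$ at $j=1$ when $N\ge2$, and is at least $2-r/(N-1)$ at $j=2$ when $N>r$. Thus
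\begin{equation}\label{eq:complete}
1\le\cut_{\cK_C}(S)\le\min\{j,N-j\}\quad\text{if }0<j<N,
\end{equation}
and the value is at least $3/2$ if $N>2r$ and $2\le j\le N-2$.

Let $\theta_N$ be the maximum cut of $\cK_C$. For $N\ge r$ this agrees with~\eqref{eq:theta}. Expanding the binomials gives $\theta_N=aN+b+O(1/N)$, with the same constant $b$ for both parities of $N$. So for large $n$,
\begin{equation}\label{eq:slope}
\theta_N\le\theta_n-\tfrac a2(n-N)\qquad(1\le N\le n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\leavevmode\\{\bf Upper Bound:}
If $f$ is constant on the nontrivial sets, a multiple of $\cK_U$ achieves $\theta_n$. Suppose then that $f$ is connected, $n$ is large, and for some weighting $\mu$
\begin{equation}\label{eq:hard}
\text{every rank $r$ hypergraph dominating $f$ costs at least $\theta_n$.}
\end{equation}
We show that $f$ is constant on the nontrivial sets. Fix the constants
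\[
\tau=a/100,\qquad\eta=\tau^2,\qquad\alpha=a\tau/2.
\]
Take the largest $s$ for which some $s$-class has more than $(1-\alpha)n$ vertices, and call that class $W$. Rescale $f$ and $\mu$ inversely so that $s=1$. Every set that splits $W$ now has value at least $1$. Put
\[
\sigma=\sum_S\mu(S)(f(S)-1)^+,\qquad h=2\sigma/\eta.
\]

\medskip\noindent\emph{Step 1: the structure of $\mu$.}
Let $\Delta_Y(S)=|S\cap Y|-|Y|/2$. The integrand of $\Lambda_Y(S)$ vanishes for $s>f(S)$. It is always at most $q_Y(S)+q_{\bar Y}(S)\le an-\Omega(\Delta_Y(S)^2/n)$. For $s>1$ it is also at most $a(1-\alpha)nk_s(S)$. Using Lemma~\ref{lem:classes}, we get
\[
\Lambda_Y(S)\le f(S)\big(an-\Omega(\Delta_Y(S)^2/n)\big),\qquad
\Lambda_Y(S)\le anf(S)-a\alpha n(f(S)-1)^+.
\]
On the other hand, Lemma~\ref{lem:first} and~\eqref{eq:hard} give $\sum_S\mu(S)\Lambda_Y(S)\ge an-O(\eps n)$. Let $\nu$ be the probability distribution $\nu(S)=\mu(S)f(S)$. It follows that
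\[
\sigma=O(\eps),\qquad\mathbb E_\nu[\Delta_Y(S)^2]=O(\eps n^2)\quad\text{for every }Y.
\]
Say that $S$ \emph{bisects} $Y$ if $|\Delta_Y(S)|\le n/100$. For each $Y$ this fails with $\nu$-probability $O(\eps)$. Say that $S$ is \emph{cheap} if $f(S)\le1+h$. By Markov's inequality this fails with $\nu$-probability at most $\sigma+\eta/2$ (with probability zero if $\sigma=0$).

Choose a cheap set $S'$ that bisects $U$, and a cheap set $S''$ that bisects both $S'$ and its complement. They divide $U$ into four cells of size at least $0.235n$, all of which meet $W$. Submodularity applied to two opposite cells shows that each cell has value at most $1+2h$. Let $P_1,P_2,P_3$ be three of the cells.

Call a set \emph{good} if it is cheap and bisects each $P_i$. A good set has more than $n/10$ elements of $P_i$ on each side, so it splits $P_i\cap W$. The sets that are not good have $\nu$-probability at most $\eta$. Hence the good sets have $\mu$-mass between $1/2$ and $1$.

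Consider the pairs of vertices separated by good sets of total $\mu$-mass more than $\eta$. By the set cover bound, there are good sets $S_1,\dots,S_k$, with $1\le k=O(\log n)$, that separate all these pairs. From now on, atoms are those of this family. If $u$ and $v$ lie in a common $s$-class, then
\begin{equation}\label{eq:dist}
d(u,v)\le1+\eta/s,\qquad\text{and}\qquad d(u,v)\le3\eta/s\ \text{ if they share an atom.}
\end{equation}
Indeed, the separating sets that are not good have mass at most $\eta/s$. If $u,v$ share an atom, the good ones have mass at most $\eta$, and there are none when $s>2$.

\medskip\noindent\emph{Step 2: the values of $f$ on atoms.}
Put $\gamma=240kh$. Then $\gamma=O(\sigma\log n)=o(1)$.

\begin{claim}\label{cl:unions}
Every union $Z$ of atoms satisfies $f(Z)\le1+\gamma$.
\end{claim}
\begin{proof}
Each value subtracted below belongs to a set that splits $W$, and so is at least $1$. For $i\ne j$, the function $g(A)=f((A\cup P_i)\setminus P_j)-1$ is submodular and non-negative. For a good set $S$,
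\[
f((S\cup P_i)\setminus P_j)\le f(S)+\big(f(P_i)-f(S\cap P_i)\big)+\big(f(P_j)-f(P_j\setminus S)\big)\le1+5h.
\]
Complements of good sets are good. Lemma~\ref{lem:atoms} therefore gives $f((Z\cup P_i)\setminus P_j)\le1+60kh$. Next,
\[
f(Z\cup P_1)\le f((Z\cup P_1)\setminus P_2)+f((Z\cup P_1)\setminus P_3)-f((Z\cup P_1)\setminus(P_2\cup P_3))\le1+120kh,
\]
and likewise for $Z\cup P_2$. Replacing $Z$ by $\bar Z$ if necessary, assume that $Z$ misses a vertex of $P_3\cap W$. Then $f(Z)\le f(Z\cup P_1)+f(Z\cup P_2)-f(Z\cup P_1\cup P_2)\le1+240kh$.
\end{proof}

Choose a tree edge $e_0$ inside $W$ that is split by $S_1$. Root $\cT$ at an endpoint $o$ of $e_0$, set $\lambda_o=1$, and let $A^*$ be the atom of $o$.

\begin{claim}\label{cl:single}
The non-negative numbers $f(\{v\})-\lambda_v$, over all atoms of the form $\{v\}$, sum to at most $(k+1)\gamma$.
\end{claim}
\begin{proof}
Take $A^*$ and, for each $i$, whichever of $S_i$ and $S_i\triangle A^*$ splits $e_0$. These $k+1$ sets are unions of atoms, and all split $e_0$. Together they split exactly the set $X$ of tree edges joining different atoms. By Lemma~\ref{lem:phi}, $\Phi-1$ is submodular and non-negative on edge sets containing $e_0$, so it is subadditive on them. With Claim~\ref{cl:unions} this gives $\Phi(X)-1\le(k+1)\gamma$. Every singleton atom is a component of $\cT-X$, so the formula in Lemma~\ref{lem:phi} finishes the proof.
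\end{proof}

\medskip\noindent\emph{Step 3: a dominating hypergraph.}
Let $W'$ be the $\tau$-class containing $W$. Merge all atoms that miss $W'$ into $A^*$, and call the resulting sets \emph{parts}. Choose a representative in $W'$ for each part, taking $o$ for its own part. Let $R$ be the set of representatives and $N=|R|\ge2$. Let $\pi(v)$ be the representative of the part of $v$.

Let $\varphi(v)$ be the first vertex on the tree path from $v$ to $\pi(v)$ that lies both in $W'$ and in the part of $v$. Thus $\varphi$ is the identity on $W'$. For every $T\subseteq U$,
\begin{equation}\label{eq:three}
f(T)\le f(\pi^{-1}(T))+\|\one_T\circ\varphi-\one_T\circ\pi\|+\|\one_T-\one_T\circ\varphi\|.
\end{equation}
We dominate the first term by $G_1+G_2$, and the other two by $G_3$.

\emph{The hypergraph $G_1$.} Let
\[
G_1=\cK_R+\int_1^\infty\sum_{s\text{-classes }C:\ |C\cap R|\ge2}\cK_{C\cap R}\,ds.
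\]
By~\eqref{eq:slope} and Lemma~\ref{lem:classes}, the integral contributes at most $(\theta_n-a\alpha n/2)(f(S)-1)^+$ to the cut $S$. If $S$ splits $W$, then $f(S)\ge1$ and $\cK_R$ contributes at most $\theta_n-\frac a2(n-N)$. If $S$ splits $R$ but not $W$, then $f(S)\ge\tau$, and by~\eqref{eq:complete} $\cK_R$ contributes at most $\alpha n\le\theta_n\min\{f(S),1\}$. The sets splitting $W$ have mass at least $1/2$, so
\begin{equation}\label{eq:G1}
\cost(G_1)\le\theta_n-\tfrac a4(n-N)-\tfrac12a\alpha n\sigma.
\end{equation}
The only property of $R$ used here is $R\subseteq W'$.

\emph{The graph $G_2$.} For $v\in R$, let $t_v$ be the maximum of $1$ and the largest $s$ for which $v$ shares an $s$-class with another representative. Join $v$ to any other representative by an edge of weight $x_v=(f(\pi^{-1}(v))-t_v)^+$. If $N\le2r$, also join every two representatives by an edge of weight $\gamma$.

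If $T$ does not split $R$, then $f(\pi^{-1}(T))=0$. If $T$ separates one representative $v$ from all the others, its cut in $G_1+G_2$ is at least $t_v+x_v\ge f(\pi^{-1}(v))$. In every other case its cut is at least $\min\{3/2,1+\gamma\}=1+\gamma$. By Claim~\ref{cl:unions}, $G_1+G_2$ dominates the first term of~\eqref{eq:three}.

We always have $x_v\le\gamma$. At most $n-N$ parts have more than one element. Also, at most $n-N$ representatives have $\lambda_v>t_v$: for such a $v$, the parent $p(v)$ is outside $R$, and $v$ is its unique heaviest child in $R$. All remaining representatives are singleton atoms with $x_v\le f(\{v\})-\lambda_v$. By~\eqref{eq:dist}, distances within $W'$ are at most $2$. Claim~\ref{cl:single} now gives
\begin{equation}\label{eq:G2}
\cost(G_2)\le O(\gamma)(n-N)+2(k+1)\gamma=o(1)(n-N)+O(\sigma\log^2n).
\end{equation}

\emph{The graph $G_3$.} Let $v\in W'\setminus R$ lie in the part $A$. Let $v^+$ be the next vertex of $A\cap W'$ on the path from $v$ to $\pi(v)$; it shares an atom with $v$. Let $Z_v$ consist of the vertices of $A$ whose path to $\pi(v)$ contains $v$. Telescoping along these paths gives
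\[
\one_T\circ\varphi-\one_T\circ\pi=\sum_{v\in W'\setminus R}\big(\one_T(v)-\one_T(v^+)\big)\one_{Z_v}.
\]
So edges $vv^+$ of weight $f(Z_v)$ dominate the second term of~\eqref{eq:three}. Let $\lambda$ be the weight of the first edge on the path from $v$ to $\pi(v)$. The set $Z_v$ is the intersection of $A$ with one side of that edge, so $f(Z_v)\le\lambda+2$. If $\lambda\le2$, then by~\eqref{eq:dist} the edge $vv^+$ costs at most $4\cdot3\eta/\tau=12\tau$. If $\lambda>2$, no good set splits the first edge, so its other end is $v^+$. The cost is then at most $(\lambda+2)\cdot3\eta/\lambda\le12\tau$.

The vector in the third term of~\eqref{eq:three} vanishes on $W'$. By~\eqref{eq:tree}, this term is dominated by taking, for each $v\notin W'$, the edges $\{v,p(v)\}$ and $\{\varphi(v),\varphi(p(v))\}$, each with weight $\lambda_v$. There are two cases.
\begin{itemize}
\item Suppose $v$ and $p(v)$ share an atom. Every path from $v$ to $W'$ passes through $p(v)$, so $\varphi(v)=\varphi(p(v))$. The cost is at most $3\eta$.
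\item Otherwise some $S_i$ separates them. For $s\le1$ it splits the $s$-class containing $W$. For $\tau\le s\le\lambda_v$ it splits the $s$-class of $v$, which is disjoint from $W'$. Lemma~\ref{lem:classes} gives $\lambda_v\le\tau+h\le2\tau$. By~\eqref{eq:dist}, the two edges cost at most $3\lambda_v+\eta\le7\tau$.
\end{itemize}
Altogether $\cost(G_3)\le12\tau(n-N)$.

\medskip\noindent\emph{Step 4: the case of equality.}
By~\eqref{eq:G1} and~\eqref{eq:G2}, the dominating hypergraph $G_1+G_2+G_3$ costs at most
\[
\theta_n-(n-N)\Big(\frac a4-12\tau-o(1)\Big)-\sigma\Big(\frac{a\alpha n}2-O(\log^2n)\Big).
\]
Both coefficients are positive for large $n$. So~\eqref{eq:hard} forces $N=n$ and $\sigma=0$. Then $\gamma=0$, $W'=U$, and all atoms are singletons. The two claims give $f\le1$ and $f(\{v\})=\lambda_v$ for every $v$.

Suppose that $\lambda_v<1$ for some $v$. Then $\lambda_v\cK_U+(1-\lambda_v)\cK_{U\setminus\{v\}}$ dominates $f$ by~\eqref{eq:complete}. Applying~\eqref{eq:G1} with $R=U$ and with $R=U\setminus\{v\}$ shows that it costs less than $\theta_n$, contrary to~\eqref{eq:hard}. Hence every tree edge has weight $1$, and $f=1$ on all nontrivial sets. This settles connected functions on at least $n_1$ elements, for some $n_1=n_1(r)$.

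\medskip\noindent\emph{Step 5: disconnected functions.}
If $f(S)=0$ for a nontrivial $S$, then $f(T)=f(T\cap S)+f(T\setminus S)$ for all $T$, by subadditivity and inequality~\eqref{eq:split} of Appendix~\ref{app:lemmas}. So $f$ is a sum of connected functions on disjoint proper subsets of $U$, which we approximate separately. A subset of size $N\ge n_1$ needs a factor of at most $\theta_N<\theta_n$. A smaller subset needs at most $n_1$, by the Gomory--Hu bound of~\cite{DDSSS}, and $n_1<\theta_n$ for large $n$.

\medskip\noindent{\bf Lower Bound:}
Let $f=1$ on nontrivial sets, and let $G$, with weights $w_e$, $\theta$-approximate it. Discard hyperedges of size less than $2$. The singleton cuts give $\sum_ew_e|e|\ge n$. Let $p_j$ be the probability that a random set of size $\lfloor n/2\rfloor$ splits a given $j$-set. Then
\[
\theta\ge\sum_ew_ep_{|e|}\ge n\min_{2\le j\le r}p_j/j.
\]
A split triple contains exactly two split pairs, so $p_2/2=p_3/3$. As $n\to\infty$, $p_j/j$ tends to $(1-2^{1-j})/j$, which strictly decreases for $j\ge3$. For large $n$ the minimum is thus attained at $j=r$, and $np_r/r=\theta_n$.
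\end{proof}

\section{Future Directions}

Our proof gives a very large threshold $n_0$. It would be interesting to find all $n$ for which the optimal factor for graphs exceeds $\lfloor n^2/4\rfloor/(n-1)$, as it does at $n=4$. We also do not know whether the factor $\theta_n$ can be reached in polynomial time from a value oracle.

For directed hypergraphs, the remaining question is whether the factor is exactly $\lfloor n^2/4\rfloor/\lfloor r^2/4\rfloor$ for large $n$. Theorem~\ref{thm:dir} establishes this only asymptotically.

\appendix

\section{Proofs of Lemmas~\ref{lem:classes}, \ref{lem:phi} and~\ref{lem:atoms}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
For a subtree $C$ of $\cT$, let $L_C(S)$ be the first integral, computed with the classes of the weighted tree $C$. It depends only on $S\cap C$. We show by induction on $|C|$ that $L_C(S)\le f(S)$ for all $S$. A single vertex gives $L_C=0$.

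Let a lightest edge $e$ of $C$ divide it into $C_1$ and $C_2$, and let $B$ be the side of $\cT-e$ containing $C_1$. If $S$ splits neither $C_i$, then $L_C(S)$ is $\lambda_e$ when $S$ splits $e$ and zero otherwise. If $S$ splits exactly one $C_i$, then $L_C(S)=L_{C_i}(S)$. If it splits both, then
\[
L_C(S)=L_{C_1}(S\cap B)+L_{C_2}(S\cup B)-\lambda_e\le f(S\cap B)+f(S\cup B)-f(B)\le f(S).
\]
For the second assertion, note that if $k_s(S)>0$ for some $s>1$, then $k_s(S)\ge1$ on all of $(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The edges of $X$ are the parent edges of the vertices $\tp(Q)$, which gives the formula. Each $Q\ne Q_o$ separates $\tp(Q)$ from its parent, so the terms are non-negative.

Adding an edge $e$ to $X$ divides a component into two sets $Q_1,Q_2$, and increases $\Phi$ by $f(Q_1)+f(Q_2)-f(Q_1\cup Q_2)-\lambda_e$. By submodularity of $f$, this expression is monotone in each of $Q_1$ and $Q_2$. Both sets shrink as $X$ grows, so $\Phi$ is submodular.

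Now let $X=\delta(S)$. For a component $Q$, let $S_Q$ consist of the vertices of $B_{\tp(Q)}$ on the same side of $S$ as $Q$. Let $Q_1,\dots,Q_j$ be the components directly below $Q$; they lie on the other side of $S$. Remove the sets $B_{\tp(Q_i)}$ from $S_Q$ one at a time, each time using $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$. This gives
\[
f(S_Q)+\sum_i\lambda_{\tp(Q_i)}\ge f(Q)+\sum_if(S_{Q_i}).
\]
Summing over $Q$ and using $f(S_{Q_o})=f(S)$ yields $\Phi(\delta(S))\le f(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
We have $g(A\cap S)+g(A\cup S)\le g(A)+g(S)$ and $g(A\setminus S)\le g(A\cup S)+g(\bar S)$. Hence
\begin{equation}\label{eq:split}
g(A\cap S)+g(A\setminus S)\le g(A)+g(S)+g(\bar S).
\end{equation}
Put $b_i=g(S_i)+g(\bar S_i)$, and let $A_i$ be a uniformly random union of atoms of $S_1,\dots,S_i$. Then $\mathbb E\,g(A_0)=(g(\emptyset)+g(U))/2\le b_1/2$. The set $A_i$ is distributed as $(A'\cap S_i)\cup(A''\setminus S_i)$, where $A',A''$ are independent copies of $A_{i-1}$. By~\eqref{eq:split}, $\mathbb E\,g(A_i)\le\mathbb E\,g(A_{i-1})+b_i$. So $A=A_k$ satisfies $\mathbb E\,g(A)\le\frac32\sum_ib_i$. Finally,
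\[
Z=\big(A\cap\overline{Z\triangle A}\big)\cup\big(\bar A\cap(Z\triangle A)\big),
\]
and each of the four sets on the right is distributed as $A$. Thus $g(Z)\le4\,\mathbb E\,g(A)\le6\sum_ib_i$.
\end{proof}

\section{Proof of Lemma~\ref{lem:first}}\label{app:first}

We divide the tree into pieces in which, apart from small classes, the weights decrease away from a root. We then dominate each piece separately.

\subsection{Dividing the Tree}

Start from singleton components, and process the tree edges in order of non-increasing weight. Reject an edge if both components it would join have at least $\sqrt n$ vertices, and otherwise merge them. When two components of size less than $\sqrt n$ merge into one of size at least $\sqrt n$, declare one of its vertices a root. The final components are the \emph{pieces}. Each has exactly one root, and there are at most $\sqrt n$ of them.

Fix a piece $V$, and take parents with respect to its root $o$. Let $c_v$ be the least weight on the path from $v$ to $o$, with $c_o=\infty$. Put $\rho_v=\lambda_v-c_v\ge0$ for $v\ne o$, and $V_s=\{v\in V:c_v\ge s\}$. Let $\rho_V(S)$ be the sum of $\rho_v$ over the edges $vp(v)$ of the piece that $S$ splits.

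Suppose $c_v<s\le\lambda_v$. Once all edges of weight at least $s$ have been processed, the component of $v$ has no root. It therefore has fewer than $\sqrt n$ vertices and touches no edge rejected so far, so it is an entire $s$-class. Thus the edge $vp(v)$ lies in an $s$-class of size less than $\sqrt n$. By Lemma~\ref{lem:classes},
\begin{equation}\label{eq:rho}
\sum_V\rho_V(S)\le\sqrt n\int_0^\infty k_s(S)\,ds\le\sqrt n\,f(S).
\end{equation}

For $T\subseteq V$, let $\widehat T$ consist of the vertices of $U$ whose nearest vertex of $V$ in the tree belongs to $T$. Put $g_V(T)=f(\widehat T)$. This function is symmetric and submodular, and the piece, with its weights, is a Gomory--Hu tree for it. The vector $\one_S-\sum_V\one_{\widehat{S\cap V}}$ changes only across rejected edges, where it changes as $\one_S$ does. By~\eqref{eq:tree},
\begin{equation}\label{eq:pieces}
f(S)\le\sum_Vg_V(S\cap V)+\sum_{\text{rejected }e\in\delta(S)}\lambda_e.
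\end{equation}
Each tree edge $e=uv$ has $\lambda_ed(u,v)\le1$. So the last sum is a graph cut function of cost at most $\sqrt n$.

We obtain $\widehat{S\cap V}$ from $S$ by treating in turn the rejected edges $e=uv$ with $u\in V$. Let $B$ be the side of $\cT-e$ containing $v$. Add $B$ to the current set $A$ if $u\in S$, and remove it otherwise. If $S$ splits $e$, the value increases by at most $\lambda_e\le f(S)$. If $u,v\in S$, then $f(A\cup B)\le f(A)+\lambda_e-f(A\cap B)\le f(A)$, since $A\cap B$ separates $u$ and $v$. The case $u,v\notin S$ is symmetric. Each rejected edge touches two pieces, so $\sum_Vg_V(S\cap V)\le3\sqrt n\,f(S)$.

Put $F_V(S)=g_V(S\cap V)+\rho_V(S)$ and $M_V=\sum_S\mu(S)F_V(S)$. Together with~\eqref{eq:rho}, the last bound gives $\sum_VM_V\le4\sqrt n$.

\begin{claim}\label{cl:piece}
For each piece $V$, some hypergraph of rank $r$ on $V$ dominates $g_V$ and costs at most
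\[
\sum_S\mu(S)\int_0^\infty\big(q_{V_s\cap Y}(S)+q_{V_s\setminus Y}(S)\big)\,ds+O\big(\eps|V|+M_V\eps^{-2}\log^2n\big).
\]
\end{claim}

The claim and~\eqref{eq:pieces} imply Lemma~\ref{lem:first}. For each $s$, the sets $V_s$ of the different pieces are disjoint, and each lies in an $s$-class. By superadditivity of $q$, the main terms sum to at most $\sum_S\mu(S)\Lambda_Y(S)$. The error terms sum to $O(\eps n+n^{11/14}\log^2n)=O(\eps n)$.

\subsection{Dominating One Piece}

\begin{proof}[Proof of Claim~\ref{cl:piece}]
Drop the subscript $V$. Let $t$ range over the powers of two from $t_0$ to $t_1$, where $t_0$ is below all tree weights and $t_1$ is above them. Let $m(s)$ be the $\mu$-mass of the sets that split $V_s$. These sets have value at least $s$, and $m$ is non-increasing. Hence
\[
\int_0^\infty m(s)\,ds\le1,\qquad t\,m(t)\le1,\qquad\sum_tt\,m(t)\le2.
\]

The weights $(t/\eps)\mu$ fractionally cover the pairs of $V$ with $d(u,v)>\eps/t$. Apply the set cover bound with prices $F$, and let $\cS_t$ be the union of the resulting covers for all $t'\le t$. Then
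\[
\sum_{S\in\cS_t}F(S)\le\kappa t,\qquad\text{where }\kappa=2(1+2\ln n)M/\eps.
\]
Call the atoms of $\cS_t$ within $V$ the \emph{$t$-atoms}. They have $d$-diameter at most $\eps/t$, and become finer as $t$ grows.

Let the \emph{level} $\ell(v)$ be the largest $t$ for which the $t$-atom of $v$ meets $V_t$. Let $\pi(v)$ be the first vertex of $V_t$ in that atom, in some fixed order of $V$. Vertices of level $t_1$, including $o$, have $\pi(v)=o$. If $\ell(v)=t<t_1$, then $\ell$ and $\pi$ are constant on the $2t$-atom of $v$. For $v\ne o$ we have $c_v<2\ell(v)$, and so
\begin{equation}\label{eq:near}
c_v\,d(v,\pi(v))\le2\eps.
\end{equation}

By symmetry, it suffices to dominate $g(T)$ for $T\subseteq V\setminus\{o\}$. Put $Z=\pi^{-1}(T)$ and $z=\one_T-\one_Z$, so that $g(T)\le\|z\|+g(Z)$, with the seminorm of $g$. As functions of $T$, $|z(v)|$ is the cut function of the edge $v\pi(v)$, and $\one_Z(v)$ is that of the edge $o\pi(v)$.

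\medskip\noindent\emph{Bounding $\|z\|$.} By~\eqref{eq:tree},
\[
\|z\|\le\sum_{v\ne o}c_v\big(|z(v)|+|z(p(v))|\big)
+\sum_{v\ne o}\rho_v|\one_T(v)-\one_T(p(v))|
+\sum_{v\ne o}\rho_v|\one_Z(v)-\one_Z(p(v))|.
\]
Each sum is a graph cut function of $T$. The first costs at most $4\eps|V|$, by~\eqref{eq:near}, $c_v\le c_{p(v)}$ and $z(o)=0$. The second costs at most $M$. For the third, suppose $\pi(v)\ne\pi(p(v))$, and let $t$ be the smaller of the levels of $v$ and $p(v)$. Then $t<t_1$, and a member of $\cS_{2t}$ separates $v$ from $p(v)$. Both images lie in $V_t$, so their distance is at most $m(t)$. The third sum therefore costs at most $\sum_t2\kappa t\,m(t)\le4\kappa$.

\medskip\noindent\emph{Bounding $g(Z)$ one level at a time.} For $t<t_1$, let $Z_t$ be the set of vertices of $Z$ of level $t$. These sets partition $Z$, and each is a union of $2t$-atoms. Lemma~\ref{lem:atoms} gives $g(Z_t)\le24\kappa t$. (If $\cS_{2t}$ is empty, so is $Z_t$.)

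For a second bound, let $X$ be the set of edges of the piece split by members of $\cS_{2t}$, and delete them. For each resulting component $Q$ whose vertices have level $t$, set $x_v=g(Q)-c_v=(g(Q)-\lambda_v)+\rho_v$ at $v=\tp(Q)$. Set $x_v=0$ on the rest of $Q$. These numbers do not depend on $T$. By Lemma~\ref{lem:phi} applied to $g$, they are non-negative, $\Phi$ is subadditive, and
\[
\sum_{\ell(v)=t}x_v\le\Phi(X)+\sum_{vp(v)\in X}\rho_v\le\sum_{S\in\cS_{2t}}F(S)\le2\kappa t.
\]
Since $Z_t$ is a union of such components, $g(Z_t)\le\sum_{v\in Z_t}(c_v+x_v)$.

With $K=48\kappa/\eps$, the two bounds combine to give
\[
g(Z_t)\le\sum_{v\in Z_t}(x_v+\eps t)+\int_{\eps t/2}^{2t}\min\{K,|Z_t\cap V_s|\}\,ds.
\]
Indeed, if $|Z_t\cap V_{\eps t}|\ge K$, the integral is at least $K\eps t/2=24\kappa t$. Otherwise it is at least $\sum_{v\in Z_t}(c_v-\eps t)^+$.

\medskip\noindent\emph{Summing over levels.} Each $s$ lies in at most $J=O(\log n)$ of the intervals $[\eps t/2,2t]$. Also $|Z\cap V_s|\le|T\cap V_s|+\sum_{v\in V_s}|z(v)|$. Hence
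\[
g(Z)\le\sum_{\ell(v)<t_1}\big(x_v+\eps\ell(v)\big)\one_Z(v)+\sum_{v\ne o}c_v|z(v)|+\int_0^\infty\min\{JK,|T\cap V_s|\}\,ds.
\]
Since $d(o,\pi(v))\le m(\ell(v))$, the first sum costs at most $4\kappa+\eps|V|$. By~\eqref{eq:near}, the second costs at most $2\eps|V|$.

The integrand is at most the sum of $\min\{JK,|T\cap C|\}$ over $C=V_s\cap Y$ and $C=V_s\setminus Y$. For nonempty $C$, put $y=|T\cap C|/|C|$. We claim that
\[
\min\{JK,|T\cap C|\}\le q_C(T)+ry\,JK.
\]
This is clear if $ry\ge1$. Otherwise use $\psi(y)\ge y(1-y)^{r-1}\ge y(1-ry)$: the right side is at least the convex combination $(1-ry)|T\cap C|+ry\,JK$. The term $ry\,JK$ is the cut function of a star from $o$ to $C$ of total weight $rJK$, which costs at most $rJK\,m(s)$. After integration over $s$, these stars cost at most $2rJK$.

We have bounded $g(T)$ by a sum of cut functions whose weights do not depend on $T$. The terms $q_C$ give the main term of the claim. All the others together cost $O(\eps|V|+M+\kappa+JK)=O(\eps|V|+M\eps^{-2}\log^2n)$.
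\end{proof}

\end{document}
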